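# How Many Trajectories Does It Take to Imitate Model Predictive Control? A Threshold at the Switching Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model predictive controller (MPC) with LQR terminal ingredients coincides with LQR after a finite *switching time* $\tau$, so an imitator only has to learn a transient. We ask how the number of demonstrations must grow with $\tau$ when the expert's constraints are unknown. The answer changes abruptly when the prediction horizon $N$ crosses $\tau$. Consider $d$ states and inputs, $m\le\tau$ linear constraints, and failure probability $\delta$. If $N\ge\tau$, then $\Theta(md\ln\tau/\delta)$ offline trajectories are necessary and sufficient to reproduce the expert exactly, even when the dynamics and the cost are also unknown. If $N=\tau-1$, the number is $md^2\tau/\delta$ up to a factor $O(\ln(em/d))$, and on-policy interaction does not reduce it. Recording the open-loop plans that MPC normally discards restores the logarithmic rate. When $N\ge\tau$, both forward training and behavior cloning over MPC laws can be exponentially suboptimal in $\tau$.

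## 1 Introduction

MPC is a popular expert for imitation learning, because demonstrations can be generated by solving quadratic programs [14, 18]. Ahn, Mhammedi, Mania, Hong and Jadbabaie [1] gave sample complexity guarantees for this approach on constrained linear systems. Their method, Forward-Switch, runs the forward training algorithm (Forward) of Ross and Bagnell [23] until the state enters an LQR-invariant set, and then hands control to LQR. Their bound grows at least linearly with the switching time. It is also proportional to $\ln|\Pi|$, where $\Pi$ is a policy class assumed to contain the expert.

The switching time is treated in [1] as a constant of the system, but it can be arbitrarily large in fixed dimension. Meanwhile, a time-invariant MPC has only $O(md)$ real parameters, however long its transient lasts. This raises the question we study: *what is the statistical price of the switching time?* The question is meaningful only if part of the expert is hidden. Our upper bounds for demonstrations hide the dynamics, the cost and the constraints. Our lower bounds hide only the state constraints.

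Existing results do not answer it. Pfrommer et al. [22] obtain guarantees by replacing the expert with a smoothed one. For general deterministic experts, Foster, Block and Misra [10] show that $O(\ln|\Pi|/\delta)$ trajectories suffice, and Li [19] replaces $\ln|\Pi|$ by the DS dimension of $\Pi$. These bounds have no explicit horizon, but we show that both complexity measures grow at least linearly with $\min\{N,\tau\}$ for MPC laws. In inverse optimization, Fatemi et al. [9] prove tight bounds for an unknown cost under known constraints. Jabbari et al. [16] treat linear programs over an unknown polytope, with a sample size linear in its number of edges.

The closest phenomenon we know is the gap between chain-of-thought and end-to-end supervision [13, 17]. There, a trace is generated by iterating a simple rule. Any consistent learner then has logarithmic dependence on the trace length, and better learners have none. In MPC each input depends on the whole predicted future, and both statements fail.

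Our contributions are the following.

- For $N\ge\tau$ we give an offline learner, Compress-Switch, whose sample size is logarithmic in $\tau$. It needs no margin, smoothness or constraint qualification. We determine the minimax rate in $m$, $d$, $\tau$ and $\delta$ up to an absolute constant.
- For $N<\tau$ we prove a lower bound $\Omega(md^2N/\delta)$ and a nearly matching upper bound. The lower bound holds for on-policy learners and at constant accuracy. It disappears if the expert's plans are recorded.
- For $N\ge\tau$ we show that the first stage of Forward alone needs $\Omega(md^2\tau/\delta)$ samples, whatever the policy class. We also show that an MPC fitting $\Omega(\tau)$ demonstrations exactly may fail to generalize.

## 2 Background on MPC and the Learning Problem

**Constrained Linear MPC:** An *instance* consists of a stabilizable system $x_{t+1}=Ax_t+Bu_t$, weights $Q,R\succ0$, and polytopes $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal U\subset\mathbb R^{d_u}$. The polytopes are given by inequalities of the form $a^\top x\le1$, so they contain the origin in their interiors. Let $P$ and $K$ be the LQR cost matrix and gain, and let $A_K=A+BK$. The maximal LQR-invariant set is

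$$\mathcal O=\{x:\ A_K^sx\in\mathcal X,\ KA_K^sx\in\mathcal U\ \text{ for all }s\ge0\}.\tag{2.1}$$

At a state $x_0$ the expert solves

$$\min_{u_0,\dots,u_{N-1}}\ V_N:=\sum_{t<N}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_N^\top Px_N\quad\text{s.t. } u_t\in\mathcal U,\ x_{t+1}\in\mathcal X\ (t<N),\ x_N\in\mathcal O.\tag{MPC}$$

The unique minimizer is the *plan*, and the expert applies its first input $\pi^\star(x_0)$. This is the nominal controller of [1, Section 3], without the constraint on the current state, which no input can affect. Since we aim at exact imitation, we do not need the robust tube used in [1].

We use three standard facts [26]. The closed loop stays feasible and converges to the origin. Its total cost is at most the optimal value of (MPC) at $x_0$. On $\mathcal O$ we have $\pi^\star(x)=Kx$.

**Definition 2.1 (Switching).** An expert trajectory *has switched at time $t$* if $x_t\in\mathcal O$ and, for all $s\ge t$, $u_s\in\operatorname{int}\mathcal U$ and $x_{s+1}\in\operatorname{int}\mathcal X$.

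This holds whenever $x_t\in\operatorname{int}\mathcal O$. It differs from entering $\mathcal O$ only when the LQR continuation touches a constraint.

**Definition 2.2 (Problem Class).** For $m\ge d$, the class $\mathcal C(d,m,N,\tau)$ consists of the instances with horizon $N$, paired with distributions $\mathcal D$ of feasible initial states in $\mathcal X$, such that:

1. $d_x+d_u\le d$, and $\mathcal X,\mathcal U$ have at most $m$ inequalities in total;
2. the trajectory from $x_0\sim\mathcal D$ has almost surely switched at time $\tau$;
3. the conditions with $s\le\tau$ in (2.1) already determine $\mathcal O$.

Finitely many conditions always determine $\mathcal O$ [11]. Item 3 is used only in the upper bounds for $N<\tau$.

**Demonstrations and Interaction:** A *demonstration* is the entire expert trajectory from a fresh $x_0\sim\mathcal D$. In an *on-policy episode*, the learner starts from a fresh $x_0\sim\mathcal D$, applies any inputs in $\mathcal U$, and observes $\pi^\star$ at every visited state. Episodes may be adaptive. They include demonstrations and the rollouts of Forward and DAgger [23, 24]. The learner has no separate membership or projection oracle for $\mathcal X$ or $\mathcal O$.

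### 2.1 The Sample Complexity of Imitating MPC

The *error* of a controller is the probability, over $x_0\sim\mathcal D$, that its trajectory differs from the expert's at some time. Let $n^\star$ be the least number of demonstrations from which some learner achieves error at most $\delta$, with probability $9/10$, on every member of $\mathcal C(d,m,N,\tau)$. The learner knows only the dimensions, $m$, $N$, $\tau$ and $\delta$. All implied constants below are absolute.

**Theorem 2.3.** *There is a constant $d_0$ such that the following holds for $\tau\ge m\ge d\ge d_0$ and $\delta\le1/8$.*

*(a) If $N\ge\tau$, then*

$$n^\star=\Theta\Big(\frac{md\ln\tau}{\delta}\Big).$$

*(b) If $2\le N<\tau$, then*

$$\Omega\Big(\frac{md^2N}{\delta}\Big)\ \le\ n^\star\ \le\ O\Big(\frac{md^2\,(N\ln(em/d)+\ln\tau)}{\delta}\Big),$$

*and the lower bound also holds for on-policy episodes.*

For fixed $m,d,\delta$, the sample complexity is therefore $\Theta(\ln\tau)$ at $N=\tau$ and $\Theta(\tau)$ at $N=\tau-1$. The next two sections give the ingredients, and Appendix A.5 assembles them.

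## 3 Imitation When the Horizon Covers the Switch

When $N\ge\tau$, a demonstration displays the solution of an optimization problem. The next lemma is a variant of the classical finite-horizon reduction of constrained LQR [27].

**Lemma 3.1.** *If an expert trajectory has switched at time $\tau\le N$, then its first $\tau$ inputs minimize $V_\tau$ subject only to $u_t\in\mathcal U$ and $x_{t+1}\in\mathcal X$ for $t<\tau$.*

A minimizer stays optimal when the feasible set shrinks around it. So any constraint sets lying between the data and the true sets explain the demonstrations. The convex hull of the data, used in [16], is one choice, but it may depend on every sample. The next lemma gives a choice that depends on very few.

**Lemma 3.2 (Sandwich).** *There is a map $\mathcal H$ from lists of $2k$ points of $\mathbb R^k$ to polyhedra with the following property. If $Y\ni0$ is finite and $a^\top y\le1$ on $Y$, then some list $L$ of points of $Y$ satisfies*

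$$Y\subseteq\mathcal H(L)\subseteq\{x:a^\top x\le1\}.$$

The construction is the polar of a prism in a vertical decomposition, a tool from computational geometry [8].

### 3.1 Compress-Switch

Adjoin the zero trajectory to the $n$ demonstrations. A *pointer* is a pair (trajectory, time $t<\tau+d$).

> **Compress-Switch.** A *description* consists of an integer $m_x\le m$ and the following pointers, decoded in order.
>
> **Constraints:** $m_x$ lists of $2d_x$ states and $m-m_x$ lists of $2d_u$ inputs. Let $\hat{\mathcal X}$ and $\hat{\mathcal U}$ be the intersections of the corresponding sets $\mathcal H(L)$.
>
> **Dynamics:** $d$ transitions $(x_t,u_t,x_{t+1})$. Let $F_h(x)$ be the set of $h$-step trajectories from $x$ with transitions in their span, inputs in $\hat{\mathcal U}$, and subsequent states in $\hat{\mathcal X}$.
>
> **Cost:** $d^2$ trajectories. Among triples $\hat Q,\hat R,\hat P\succeq I$ under which the first $\tau$ steps of each are optimal in $F_\tau(x_0)$, take the one of least Frobenius norm.
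>
> **Gain:** $d$ pairs $(x_t,u_t)$. Let $\hat K$ be the least-norm matrix with $\hat Kx_t=u_t$ on them.
>
> **Controller:** At time $t<\tau$, minimize the decoded cost over $F_{\tau-t}(x_t)$ and apply the first input. From time $\tau$ on, apply $\hat Kx_t$. Apply $0$ whenever something is undefined.
>
> **Output:** The controller of any description that reproduces all demonstrations at times $t<\tau+d$.

**Theorem 3.3.** *Let $N\ge\tau$ and $\delta,\beta\in(0,1)$. On $\mathcal C(d,m,N,\tau)$, Compress-Switch almost surely finds a description. For an absolute constant $C$, if*

$$n\ \ge\ \frac C\delta\Big(md\ln\frac{m\tau}{\delta}+\ln\frac1\beta\Big),\tag{3.1}$$

*then its output has error at most $\delta$ with probability at least $1-\beta$.*

Outside the error event, the learned controller satisfies all constraints, converges to the origin, and has exactly the expert's cost.

When $N<\tau$ the trajectory need not be a plan. However, the expert computes its plans anyway, and recording them is enough.

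**Corollary 3.4 (Recorded Plans).** *Let $N<\tau$. Suppose the learner knows $(A,B,Q,R)$, and each demonstration includes the plans computed at times $t<\tau$. Then (3.1) again suffices for error at most $\delta$ with probability at least $1-\beta$.*

The proofs for this section are in Appendices A.1–A.3.

## 4 Lower Bounds for Offline and On-Policy Imitation

Our hard instances share a two-step delay line as their plant, with identity weights. The learner only has to predict the first input, $\hat u_0$, to constant accuracy.

**Theorem 4.1.** *There are constants $d_0$ and $\gamma_0>0$ with the following property. Let $m\ge d\ge d_0$ and $\delta\le1/8$, and consider any one of these settings:*

*(a) $N\ge\tau\ge5$, with at most $\gamma_0\,md\ln\tau/\delta$ demonstrations;*

*(b) $2\le N<\tau$, with at most $\gamma_0\,md^2N/\delta$ on-policy episodes;*

*(c) $N\ge\tau\ge3$, with at most $\gamma_0\,md^2\tau/\delta$ independent pairs $(x_0,\pi^\star(x_0))$.*

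*Then $\mathcal C(d,m,N,\tau)$ contains a finite family whose members differ only in $\mathcal X$, with $Q=I$, $R=I$ and $\sup_{u\in\mathcal U}\|u\|\le9$, on which every learner fails. That is, for some member, with probability at least $1/7$ over the training,*

$$\mathbb P_{x_0\sim\mathcal D}\big[\|\hat u_0-\pi^\star(x_0)\|\ge1/2\big]>\delta .$$

The proof is in Appendix B. Linear inequalities force the plan to iterate the tent map on a coefficient of $\mathcal X$, and the first input reports one digit of that coefficient. In (b), the computation is forced only because the terminal constraint is tight. One step later the expert has slack and abandons it, so no later label reveals anything.

**Remark (Forward and Policy Classes).** Stage 0 of Forward sees exactly the data in (c). It therefore needs $\Omega(md^2\tau/\delta)$ samples for any $\Pi$ chosen without knowledge of $\mathcal X$. The families in (b) and (c) realize a full Boolean cube of inputs on $\Omega(md^2\min\{N,\tau\})$ states. Hence $\ln|\Pi|$ and the DS dimension are at least that large for every $\Pi$ containing the MPC laws, and the bounds of [10, 19] cannot yield Theorem 3.3.

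One might hope to replace Compress-Switch by fitting any MPC to the demonstrations. In multiclass learning, different empirical risk minimizers can have very different sample complexities [5], and this happens here.

**Proposition 4.2 (Behavior Cloning over MPC Laws).** *Let $m\ge d\ge d_0$ and $N\ge\tau\ge4$. Some member of $\mathcal C(d,m,N,\tau)$ has the following property. For any $n\le\frac12\lfloor(\tau-2)/2\rfloor$ demonstrations, another member reproduces all of them exactly, yet its first input is wrong by at least $1/5$ with probability at least $1/2$.*

**Remark (Scope).** Theorem 4.1(a) also holds if success only means satisfying the constraints at a cost within 10% of the expert's (Appendix B.5). Theorem 4.1(b) concerns matching the expert's inputs, the quantity on which the analysis of [1] rests. It does not say that safe, cheap control is hard to learn. Its instances use thin polytopes and coefficients with $\Theta(dN)$ bits. Such precision is unavoidable, because $b$-bit coefficients give $\ln|\Pi|=O(mdb)$.

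## 5 Conclusion

The statistical price of the switching time depends on whether the learner sees the expert's plans. If the horizon covers the switch, every trajectory is a plan and the price is logarithmic. If the horizon is one step shorter, the price is linear, and on-policy labels do not lower it. This is a concrete reason to store plans when collecting MPC demonstrations.

Our results are statistical. Compress-Switch searches through $(n(\tau+d))^{O(md)}$ descriptions, and its controller still solves a quadratic program online. We leave open whether the logarithmic rate can be attained efficiently in high dimension or from noisy demonstrations, and whether the threshold persists for initial distributions with bounded density.

## References

[1] K. Ahn, Z. Mhammedi, H. Mania, Z.-W. Hong, A. Jadbabaie. Model predictive control via on-policy imitation learning. arXiv:2210.09206, 2022.

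[2] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[4] G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Programming*, 2005.

[5] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

[6] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[8] E. Ezra, S. Har-Peled, H. Kaplan, M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. *Discrete Comput. Geom.*, 2020.

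[9] P. Fatemi, H. Maskan, S. Sra, P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[10] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[11] E. Gilbert, K. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE TAC*, 1991.

[12] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[13] S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

[14] M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Systems Letters*, 2018.

[15] B. Beach, R. Hildebrand, J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optimization*, 2022.

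[16] S. Jabbari, R. Rogers, A. Roth, Z. S. Wu. Learning from rational behavior: predicting solutions to unknown linear programs. arXiv:1506.02162, 2015.

[17] N. Joshi et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

[18] B. Karg, S. Lucia. Efficient representation and approximation of model predictive control laws via deep learning. *IEEE Trans. Cybernetics*, 2020.

[19] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

[20] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[21] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. Preprint, 2026.

[22] D. Pfrommer et al. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024. See also arXiv:2306.01914.

[23] S. Ross, D. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

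[24] S. Ross, G. Gordon, D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[25] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

[26] J. Rawlings, D. Mayne, M. Diehl. *Model Predictive Control: Theory, Computation, and Design*. Nob Hill, 2017.

[27] P. Scokaert, J. Rawlings. Constrained linear quadratic regulation. *IEEE TAC*, 1998.

[28] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.1

Since $x_N\in\mathcal O$, the first $N$ closed-loop inputs are feasible for (MPC) at $x_0$. Their value $V_N$ is the total closed-loop cost, which is at most the optimal value. So they form the plan. Writing $u$ for the first $\tau$ of them, the optimal value equals $V_\tau(u)$.

Let $u'$ be feasible for the $\tau$-step problem, and put $u^\lambda=(1-\lambda)u+\lambda u'$. The inputs and subsequent states of the LQR continuation from $x_\tau$ are interior points that converge to the origin. They are therefore bounded away from the boundaries. Since $A_K$ is stable, the LQR continuation of $u^\lambda$ is also admissible for small $\lambda>0$.

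Thus $u^\lambda$ extends to a feasible plan of value $V_\tau(u^\lambda)$, and $V_\tau(u^\lambda)\ge V_\tau(u)$. Convexity gives $V_\tau(u')\ge V_\tau(u)$. ∎

### A.2 Proof of Lemma 3.2

**The map.** Attach to each $x\in\mathbb R^k$ the affine function $f_x(\alpha)=1-\alpha^\top x$. Given $L=(y_1^+,y_1^-,\dots,y_k^+,y_k^-)$, perform rounds $r=1,\dots,k$. In round $r$, record the current functions $h_r^\pm=f_{y_r^\pm}$. Then, for each $x$ and each sign such that $\pm\partial_rf_x>0$ and $\pm\partial_rh_r^\pm>0$, update

$$f_x\ \leftarrow\ f_x-\frac{\partial_rf_x}{\partial_rh_r^\pm}\,h_r^\pm .$$

Define

$$\Delta=\{\alpha:h_r^\pm(\alpha)\ge0\text{ for all }r\text{ and both signs}\},\qquad \mathcal H(L)=\{x:\alpha^\top x\le1\text{ for all }\alpha\in\Delta\}.$$

Both sets depend only on $L$. The second is the polar of a polyhedron, so it is a polyhedron.

**The list.** In round $r$, let $y_r^\pm$ minimize $f_y(a)/|\partial_rf_y|$ over the $y\in Y$ with $\pm\partial_rf_y>0$. If there is no such $y$, take $y_r^\pm=0$. By induction, after round $r$ every $f_y$ with $y\in Y$ is nonnegative at $a$ and independent of $\alpha_1,\dots,\alpha_r$.

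In particular $a\in\Delta$, which gives the second inclusion. After round $k$, each $f_y$ is a nonnegative constant. The original function $1-\alpha^\top y$ equals this constant plus a nonnegative combination of the $h_r^\pm$. It is therefore nonnegative on $\Delta$, which gives the first inclusion. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

**A consistent description exists.** Pad the true constraints to $m$ inequalities using $a=0$. Apply Lemma 3.2 to each, with $Y$ the set of all states, or all inputs, that pointers can address. Then $\hat{\mathcal X}\subseteq\mathcal X$ and $\hat{\mathcal U}\subseteq\mathcal U$, and both contain the data.

The observed transitions lie in the graph of $(A,B)$, so $d$ of them span the rest. With these choices, $F_\tau(x_0^{(i)})$ contains the first $\tau$ steps of demonstration $i$. It is also contained in the feasible set of Lemma 3.1. Hence demonstration $i$ is optimal in $F_\tau(x_0^{(i)})$ for the true cost.

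For the cost we use the Helly argument of scenario optimization [4], applied to inverse optimization in [9]. Triples $W$ of symmetric cost matrices form a space of dimension at most $d^2$. The set $\mathcal W_i$ of triples under which demonstration $i$ is optimal is an intersection of closed halfspaces. Let $\mathcal W_0$ be the set of triples with all three matrices $\succeq I$.

A large multiple of $(Q,R,P)$ lies in $\bigcap_{i\ge0}\mathcal W_i$. Let $\hat W$ be the least-norm point of this intersection. The convex sets

$$\mathcal W_0\cap\{\|W\|<\|\hat W\|\},\quad \mathcal W_1,\ \dots,\ \mathcal W_n$$

have no common point. By Helly's theorem, some subfamily of at most $d^2+1$ of them has none. That subfamily includes the first set, because the others share $\hat W$. So at most $d^2$ demonstrations decode to $\hat W$.

The cost $\hat W$ is strictly convex. By the principle of optimality, the decoded controller reproduces every demonstration before time $\tau$. Finally, choose $d$ pairs spanning the observed pairs $(x_t,Kx_t)$ with $\tau\le t<\tau+d$. The controller then reproduces those times too.

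**Generalization.** If a decoded controller matches an expert trajectory for $t<\tau+d$, it matches it forever. Indeed, $\hat K-K$ vanishes on $x_\tau,\dots,x_{\tau+d-1}$, and by Cayley–Hamilton these span all later states.

We now use the compression argument of [20]. A description has at most $k=2md+2d+d^2\le5md$ pointers. Fix one, and condition on the demonstrations it points to. If its controller has error above $\delta$, it reproduces the other demonstrations with probability at most $e^{-\delta(n-k)}$. The failure probability is therefore at most

$$(m+1)\big((n+1)(\tau+d)\big)^{k}e^{-\delta(n-k)},$$

which is at most $\beta$ under (3.1). ∎

**Recorded plans.** Here the learner knows $P$ and $K$. Extend each recorded plan by $\tau+1$ LQR steps. By item 3 of Definition 2.2, an input sequence is feasible for (MPC) exactly when its extension respects $\mathcal X$ and $\mathcal U$.

Apply Lemma 3.2 to the states and inputs of all extended plans. Replacing $\mathcal X,\mathcal U$ by $\hat{\mathcal X},\hat{\mathcal U}$ in this formulation shrinks each feasible set and keeps each recorded plan. The resulting MPC, followed by $K$ from time $\tau$, reproduces all demonstrations. It is described by $m_x$ and at most $2md$ pointers, each with $O(n\tau^2)$ values. The same union bound applies. ∎

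### A.4 An Upper Bound for $N<\tau$

We use the following theorem [12, Theorem 2.2]. Suppose membership in a family of sets with $p$ real parameters is a Boolean combination of $s$ polynomial inequalities of degree at most $D$. Then the family has VC dimension at most $2p\log_2(8eDs)$.

An instance is specified by a vector $\vartheta$ listing $A,B,Q,R,P,K$ and the constraint rows, so $p=O(md)$. The at most $m+1$ ways of dividing the rows between $\mathcal X$ and $\mathcal U$ are covered by allowing $m$ rows for each. Associate with $\vartheta$ the controller that applies its MPC law before time $\tau$ and its gain afterwards.

Eliminate the states from (MPC). By the KKT conditions and Carathéodory's theorem, $\pi_\vartheta(x)=u$ exactly when some linearly independent set of constraints yields a feasible KKT solution with nonnegative multipliers and first input $u$. Such a set has at most $dN$ of the $2mN$ stage constraints. It has at most $d$ of the $2m(\tau+1)$ terminal constraints, since these are linear in $x_N$. So there are at most $(2em/d)^{dN}(5m\tau)^d$ candidate sets.

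For each candidate, Cramer's rule expresses the conditions through $\operatorname{poly}(m,\tau)$ polynomials of degree $\operatorname{poly}(m,\tau)$. Hence the sets "demonstrations that $\vartheta$ reproduces for $t<\tau+d$" have VC dimension

$$V=O\big(md^2(N\ln(em/d)+\ln(m\tau))\big).$$

As in A.3, agreement for $t<\tau+d$ implies agreement forever. By the $\varepsilon$-net theorem [3], any consistent instance achieves any fixed constant error and confidence from $O(V)$ demonstrations.

### A.5 Proof of Theorem 2.3

The lower bounds are Theorem 4.1(a) and (b). For the upper bounds we use two facts about realizable multiclass learning with an arbitrary label set and DS dimension $D$:

- learning with error and failure probability below a small absolute constant $\gamma$ requires $\Omega(D)$ samples [6];
- $O((D+\ln(1/\beta))/\delta)$ samples suffice for error $\delta$ and failure probability $\beta$ ([21]; see also [19]).

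Let each instance satisfying items 1 and 3 of Definition 2.2 label initial states as follows. A feasible state in $\mathcal X$ whose trajectory has switched at $\tau$ is labeled by that trajectory. Every other state is labeled by the name of the instance.

Suppose $n_0$ demonstrations achieve error and failure probability $\gamma/2$ on $\mathcal C(d,m,N,\tau)$. Then this multiclass problem is learnable at level $\gamma$ from $n_0+O(1)$ samples: output the named instance if a name appears, and run the given learner otherwise. If names have mass above $\gamma/2$, one appears with probability at least $1-\gamma$. If not, a sample without names is i.i.d. from a distribution allowed by Definition 2.2, and the total error is at most $\gamma$ with probability at least $1-\gamma/2$.

Hence $D=O(n_0)$. So $O(n_0/\delta)$ demonstrations suffice to predict the trajectory from $x_0$, and the controller applies the predicted inputs. Take $n_0$ from Theorem 3.3 or from A.4, and use $\tau\ge m$. ∎

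## B Proofs of the Lower Bounds

We first design finite-horizon convex programs that may contain equalities. We then embed them in instances that meet the assumptions of Section 2.

### B.1 Embedding a Program in MPC

A *program of length $H$* has a variable $s\in\mathbb R^q$, a full-dimensional box $S$ centered at $0$, and affine functions $g_1,\dots,g_\ell$. Given $s_0\in S$, it is the problem

$$\min\ \sum_{t=1}^H\|s_t\|_\omega^2\quad\text{s.t. } s_t\in S,\ \ g_\nu(s_{t-1},s_t)\le0\quad(1\le t\le H,\ 1\le\nu\le\ell).$$

Two coordinates, $y\in[-1,1]$ and $\xi\in[-8,8]$, have weight $1$. All others have a small weight $\omega>0$.

Adjoin three coordinates to form $v=(s,z,c,p)$, where $z$ has weight $1$ and $c,p$ have weight $\omega$. Let

$$\mathcal B=\{v:\ s\in S,\ |z|\le1,\ |c|\le H+2,\ |p|\le(H+3)^2\}.$$

Choose $\omega$ so that the coordinates of weight $\omega$ contribute at most $1/(4H)$ to $\|v\|_\omega^2$ on $\mathcal B$. Choose $M>0$ with $g_\nu<M/2$ on $S\times S$ for all $\nu$. Within a finite family of programs, we use the same $S$, $\omega$ and $M$.

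The plant is the delay line $x_t=(v_{t-1},v_t)$, $u_t=v_{t+1}$. Let $\mathcal U=\mathcal B\cap\{|c|\le H+\frac12\}$. The *short instance* has $\mathcal X$ equal to the set of $(v,v')\in\mathcal B^2$ with

$$g_\nu(s,s')\le M(1-z')\quad\text{for all }\nu,\tag{B.1}$$

$$c'\ge c-1-\frac{z'}{2H}.\tag{B.2}$$

The *long instance* also imposes

$$p'\ge p+c'-\tfrac12,\qquad p'\le\tfrac14.\tag{B.3}$$

All these inequalities are strict at the origin, and (B.1) is strict whenever $z'\le\frac12$.

The stage cost is $\|v_{t-1}\|_\omega^2+\|v_t\|_\omega^2+\|v_{t+1}\|_\omega^2$. Multiplying the coordinates of weight $\omega$ by $\sqrt\omega$ leaves the plant unchanged, makes $Q=I$ and $R=I$, and puts $\mathcal U$ in the ball of radius $9$. The instance has $d_x+d_u=3(q+3)$ and at most $\ell+6q+21$ inequalities.

The LQR gain is $K=0$, and $\mathcal O=\{(v,v')\in\mathcal X:(v',0)\in\mathcal X\}$. So item 3 of Definition 2.2 holds. Problem (MPC) amounts to minimizing $\sum_{t=1}^N\|v_t\|_\omega^2$ subject to $v_t\in\mathcal U$ and $(v_{t-1},v_t)\in\mathcal X$ for $1\le t\le N+1$, where $v_{N+1}=0$.

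Put $\bar c_t=H+\frac32-t(1+\frac1{2H})$, so that $\bar c_H=1$. Put $p_0=\frac14-\sum_{t=1}^H(\bar c_t-\frac12)$. We associate with $s_0$ the initial state $x_0\in\mathcal X$ given by

$$v_{-1}=(0,0,0,p_0-\bar c_0),\qquad v_0=(s_0,0,\bar c_0,p_0).$$

**Lemma B.1.** *Suppose the program has solution $s_1^\star,\dots,s_H^\star$ from $s_0$.*

*(a) In the long instance with $N\ge H+1$, the expert trajectory is $v_t=(s_t^\star,1,\bar c_t,\bar p_t)$ for $1\le t\le H$, and $v_t=0$ afterwards. Here $\bar p_t$ depends only on $H$ and $t$.*

*(b) In the short instance with $N=H$, we have $\pi^\star(x_0)=(s_1^\star,1,\bar c_1,0)$. At every state $(v,v')$ with $v'\in\mathcal U$, the expert's input is defined and does not depend on the $g_\nu$.*

*In both cases the trajectory has switched at time $H+1$.*

*Proof.* By (B.2) and $z\le1$, every admissible sequence has $c_t\ge\bar c_t$. Equality at $t=H$ forces $z_t=1$ and $c_t=\bar c_t$ for all $1\le t\le H$. In that case (B.1) becomes the constraints of the program.

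(a) By (B.3),

$$\tfrac14\ge p_H\ge p_0+\sum_{t=1}^H(c_t-\tfrac12)\ge\tfrac14 .$$

So equality holds throughout, which fixes $z_t,c_t,p_t$ for $t\le H$. The stated sequence is admissible, because $(v_H,0)\in\mathcal X$. It is therefore the cheapest admissible infinite sequence, and its tails are cheapest from their own starting states.

Each tail is feasible for (MPC), and every feasible plan extends by zeros to an admissible sequence of the same cost. So each tail is the plan. Finally, $x_{H+1}=(v_H,0)\in\mathcal O$ and all later states vanish.

(b) The terminal condition $(v_H,0)\in\mathcal X$ requires $c_H\le1=\bar c_H$. This gives the first claim.

Now start from $(v,v')$ with $v'\in\mathcal U$, and delete (B.1). The relaxed problem depends on the state only through $c'\le H+\frac12$, and its solution has $s_t=0$ and $p_t=0$. The sequence $z_t=0$, $c_t=\max\{c'-t,0\}$ is feasible and costs at most $\frac14$. So the solution has $|z_t|\le\frac12$. It therefore satisfies (B.1) and is the plan.

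In this plan, replace $z_t$ by $z_t^+=\max\{z_t,0\}$, and replace $c_t$ by

$$\tilde c_t=\max\Big\{0,\ \tilde c_{t-1}-1-\frac{z_t^+}{2H}\Big\},\qquad\tilde c_0=c'.$$

By induction, $0\le\tilde c_t\le\max\{c_t,0\}$ for $t\ge1$. The new sequence is feasible and costs no more, so by uniqueness it is the plan. Hence $0\le c_1\le\max\{c'-1,0\}$.

Along the closed loop from $x_0$, it follows that $v_{H+1}$ has $s=0$, $p=0$, $|z|\le\frac12$ and $0\le c\le\frac12$. So $(v_{H+1},0)\in\operatorname{int}\mathcal X$, and the trajectory has switched at time $H+1$. ∎

### B.2 Linear Inequalities That Force the Tent Map

Let $T(w)=\min\{2w,2-2w\}$ and $\phi(w)=w(1-w)$. A *link* from $(w,r)$ to $(w',r')$ is the system

$$0\le w'\le2w,\qquad w'\le2-2w,\qquad r'\ge4r-w'.$$

The identity behind the next lemma is Yarotsky's [28], and related formulations are used in mixed-integer programming [15]. Storing many labels in one coefficient is the bit-extraction technique from neural network theory [2].

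**Lemma B.2.** *Let $w_0\in[0,1]$ satisfy $T^L(w_0)=0$. There is exactly one chain of $L$ links starting from $w_0$ with $r_0\ge\phi(w_0)$ and $r_L\le0$. It is $w_k=T^k(w_0)$, $r_k=\phi(w_k)$.*

*Proof.* Let $\psi(w)=w+\phi(w)=2w-w^2$. Then $4\phi(w)=\psi(T(w))$, which shows that the stated chain is feasible.

For any chain, put $e_k=r_k-\phi(w_k)$. We have $0\le w_{k+1}\le T(w_k)\le1$, and $\psi$ is strictly increasing on $[0,1]$. Therefore

$$e_{k+1}\ \ge\ 4e_k+\psi(T(w_k))-\psi(w_{k+1})\ \ge\ 4e_k .$$

Since $e_0\ge0\ge e_L$, all these inequalities are equalities and every $e_k$ is zero. ∎

**Codes.** The map $T^2$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. By backward induction, every bit string $b_0,\dots,b_{J-1}$ has a *code* $\theta\in[0,1]$ with $T^{2J}(\theta)=0$ and

$$T^{2i}(\theta)\le\tfrac14\ \text{ if }b_i=0,\qquad T^{2i}(\theta)\ge\tfrac34\ \text{ if }b_i=1 .$$

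**Registers and guards.** A *register* is a coordinate that obeys an affine recursion, imposed by two inequalities. The initial value $s_0$ will specify integers $i,j,l$. Let $\chi\in\mathbb R^\kappa$ be the $l$-th unit vector. With $O(\kappa)$ registers we maintain

$$t,\ t^2,\ i,\ i^2,\ it,\ j,\ j^2,\ \chi,\ t\chi,\ t^2\chi,\ \mathbf 1[t=0],\ \mathbf 1[t=1],\ \mathbf 1[t=2].$$

A *guard* $G$ is an affine function of the registers that takes nonnegative integer values on all runs. Examples are $(t-2)^2+(j-j')^2$ for a fixed integer $j'$, and $\mathbf 1[t=1]+\mathbf 1[t=2]$.

To impose $g\le0$ only when $G=0$, we write $g\le\Gamma G$, where $\Gamma>0$ bounds $g$ on the box throughout the family. Every "when" below is implemented in this way. Coordinates of $s_0$ that are not mentioned are zero.

### B.3 From Hidden Bits to Sample Size

The following argument is standard [7].

**Lemma B.3.** *Consider $Z\ge2$ initial states and instances indexed by $b\in\{0,1\}^Z$. Suppose that at state $k$ the expert's input has $y$-coordinate $b_k$. Suppose also that the observations in an episode from state $k$ depend on $b$ only through $b_k$. Then for some $\mathcal D$, every learner using $n\le(Z-1)/(16\delta)$ episodes fails in the sense of Theorem 4.1.*

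*Proof.* Give one state mass $1-8\delta$, and divide the remaining mass equally among the others. Draw $b$ uniformly. Each of those $Z-1$ states is unseen with probability at least $\frac12$. Its bit is then independent of the learner's output, so the input there is wrong by at least $\frac12$ with probability at least $\frac12$.

Let $F\in[0,1]$ be the average probability of such an error over these states. Then $\mathbb EF\ge\frac14$, so $\mathbb P[F>\frac18]\ge\frac17$. The last inequality also holds for some fixed $b$, and $F>\frac18$ gives error probability at least $8\delta F>\delta$. ∎

The programs below have $q=O(\kappa)$ and $\ell=O(\kappa+\mu)$. For $m\ge d\ge d_0$ we may therefore take $\kappa=\Theta(d)$ and $\mu=\Theta(m)$, both at least $2$. The indices range over $1\le j\le\mu$, $1\le l\le\kappa$ and $0\le i<J$, so that $Z=\mu\kappa J$.

### B.4 Proof of Theorem 4.1(b) and (c)

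Let $H\ge2$ and $J=\kappa(H-1)$. For each $(j,l)$, hide a string $b^{jl}\in\{0,1\}^J$ with code $\theta_{jl}$. Besides the registers, $y$ and $\xi$, the program has pairs $(w^k,r^k)$ for $0\le k\le2\kappa$. Its constraints are:

1. At every time, consecutive pairs are linked. When $t\ge3$, impose $(w^0_t,r^0_t)=(w^{2\kappa}_{t-1},r^{2\kappa}_{t-1})$. When $t=H$, impose $r_t^{2\kappa}\le0$.
2. For each $j'\le\mu$, when $t=2$ and $j=j'$, impose
$$w^0_t=\sum_{l'}\theta_{j'l'}\chi_{l'},\qquad r^0_t\ge\sum_{l'}\phi(\theta_{j'l'})\chi_{l'}.$$
3. When $t\ge2$, impose $y_t=y_{t-1}$. When $t\ge3$, impose $\xi_t=\xi_{t-1}$.
4. For each $0\le h<\kappa$, when $i=\kappa(t-2)+h$, impose $y_t+\xi_t\ge16w_t^{2h}-8$.

Only item 2 depends on the hidden strings.

Start from $(i,j,l)$. The pairs at times $2,\dots,H$ form a chain of $2J$ links starting from $\theta_{jl}$, and Lemma B.2 determines them. Item 4 applies exactly once, at a time $t\ge2$. Its right side is $\rho=16T^{2i}(\theta_{jl})-8$.

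At time $1$, the pairs and $\xi_1$ are decoupled from everything else, so they vanish at the optimum. What remains is

$$\min\ Hy^2+(H-1)\xi^2\quad\text{s.t. } y+\xi\ge\rho,\ |y|\le1,\ |\xi|\le8 .$$

If $b_i^{jl}=0$, then $\rho\le-4$ and $y=0$. If $b_i^{jl}=1$, then $\rho\in[4,8]$ and $\xi=\rho-y\ge3$. The derivative of the objective in $y$ is then at most $2H-6(H-1)<0$, so $y=1$.

Thus $s_1^\star$ consists of the registers, $y=b_i^{jl}$, and zeros.

For (b), use the short instance with $H=N$. Every state visited after time $0$ has its second component in $\mathcal U$. By Lemma B.1(b), an on-policy episode reveals only $b_i^{jl}$. For (c), use the long instance with $H=\tau-1$. In both cases Lemma B.3 applies with $Z=\mu\kappa^2(H-1)$. ∎

### B.5 Proof of Theorem 4.1(a)

Here the whole trajectory must reveal just one bit. The logarithm arises for the same reason as in multi-instance learning [25]: a constraint can bind at any one of many times.

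Let $H=\tau-1$ and $J=\lfloor\log_2H\rfloor-1$. Hide integers $a_{jl}\in\{0,\dots,2^J-1\}$. The bit attached to $(i,j,l)$ is binary digit $i$ of $a_{jl}$.

The program has one pair $(w,r)$, linked across consecutive times, with $r_t\le0$ when $t=H$. In the initial value for $(i,j,l)$, let $w_0$ be the code of the string of length $2^J$ whose entry $a$ is digit $i$ of $a$. Let $r_0=\phi(w_0)$. Since $2^{J+1}\le H$, Lemma B.2 forces $w_t=T^t(w_0)$ and $r_t=\phi(w_t)$.

Impose $y_t=y_{t-1}$ when $t\ge2$. For each $j'\le\mu$, impose at all times

$$y_t+(2-2w_{t-1}-w_t)+(j-j')^2+\sum_{l'}\chi_{l'}(t-1-2a_{j'l'})^2\ \ge\ 1 .\tag{B.4}$$

This inequality is affine in the program's variables.

The first bracket in (B.4) is always nonnegative. It equals $0$ if $w_{t-1}\ge\frac34$, and it is at least $1$ if $w_{t-1}\le\frac14$. So every $y\ge0$ satisfies (B.4), except possibly when $j'=j$ and $t=2a_{jl}+1$. In that case (B.4) reads $y\ge1$ if digit $i$ of $a_{jl}$ is $1$, and it allows $y=0$ otherwise.

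The optimal $y$ therefore equals that digit, and no other coordinate of the solution depends on the hidden integers. Lemma B.1(a) and Lemma B.3 give the claim, with $Z=\mu\kappa J=\Omega(md\ln\tau)$. ∎

**Safety and cost.** In these instances the expert's cost is at most $6H+1$. If the bit is $1$, every admissible trajectory has $y_1=1$. If the bit is $0$, an admissible trajectory with $|y_1|\ge\frac12$ costs at least $3H/4>(6H+1)/10$ more than the expert's. So an error of $\frac12$ in $y_1$, which is the error counted in Lemma B.3, causes a constraint violation or an excess cost above 10%.

### B.6 Proof of Proposition 4.2

Let $H=\tau-1$ and $J=\lfloor(H-1)/2\rfloor$. Hide one string $b\in\{0,1\}^J$ with code $\theta$, and index the initial values by $0\le i<J$. The program has one pair $(w,r)$ and the following constraints.

1. At all times, $y_t\ge0$.
2. When $t\ge2$, keep $y$ and $\xi$ constant. Also link the pairs at times $t-1$ and $t$, with $w'\le2-2w$ replaced by $w'\le2y-2w$.
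3. When $t=1$, impose $w_t=\theta y_t$ and $r_t\ge\phi(\theta)y_t$. When $t=H$, impose $r_t\le0$.
4. When $t=2i+1$, impose $\xi_t\ge1+y_t/2-w_t$.

For $y>0$, dividing by $y$ and applying Lemma B.2 gives $w_t=yT^{t-1}(\theta)$ and $r_t=y\phi(T^{t-1}(\theta))$. For $y=0$, the constraints directly force $w_t=r_t=0$. Up to a constant, the objective is therefore

$$(H+\epsilon)y^2+H(1-\eta y)^2,\qquad \eta=T^{2i}(\theta)-\tfrac12,\quad 0\le\epsilon\le\tfrac14 .$$

If $b_i=0$, then $\eta<0$. The solution has $y=w=r=0$ and $\xi=1$, whatever the other bits are. If $b_i=1$, then $\eta\in[\frac14,\frac12]$ and

$$y=\frac{\eta}{1+\epsilon/H+\eta^2}\ge\frac15 .$$

Use the long instances, with $\mathcal D$ uniform on the $J$ initial states, and let the true string be zero. After $n\le J/2$ demonstrations, take the string that equals $1$ exactly at the unseen indices. By Lemma B.1(a), its expert reproduces every demonstration. Its first input is wrong by at least $\frac15$ on at least half of the initial states. ∎
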